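\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\bf Observable hedging by managers with separate observations and an arcsine formula for the cost of reporting delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the investment game of Xiong, Zhang and Zhuang, each manager observes only his own stocks, but the portfolios given by the backward wealth equation depend on all stocks. We ask how much start-up capital is needed when the portfolios must be observable too. The blocks of stocks have independent noises and deterministic volatilities. Manager $k$ sees his own block at once and the others after a delay $\lambda_k/\alpha$, where $\alpha$ is the exponential risk aversion of the company and at most one $\lambda_k$ is zero. For continuous path-dependent claims of exponential growth and filtered drifts of linear growth, we prove that as $\alpha\to\infty$ the capital converges to the value of a correlation control problem. Its running penalty is a sub-Riemannian energy of orthonormal frames. For two managers it equals $\sum_i\arcsin^2s_i/(2(\lambda_1+\lambda_2))$, where $s_i$ are the singular values of the cross-correlation matrix. For a product claim, zero drift and equal delays, we give explicit observable portfolios that attain the limit.
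\end{abstract}

\noindent\textbf{Keywords:} partial observation, decentralized hedging, delayed information, relative entropy, nonlinear Fourier transform

\section{Introduction}
\subsection{Historical background}

Xiong, Zhang and Zhuang \cite{XZZ} studied a game of forward-backward stochastic differential equations in which every player has a separate observation equation. In their financial application, a company must reach a terminal wealth $\xi$. It employs two managers, each of whom watches one block of stocks and invests in it. Their equilibrium capital injections are adapted to their own observations. Their portfolios, however, are the martingale integrands of a backward stochastic differential equation (BSDE), and are adapted only to the joint filtration. For the product of two stocks from different blocks, each manager must hold an amount proportional to a price that he cannot see.

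This raises the question of the present article: what start-up capital does the company need if each portfolio must be observable to the manager who holds it? We allow the managers to receive each other's prices with a delay. Zero delay gives the BSDE, and a delay longer than the horizon gives the information structure of \cite{XZZ}.

The problem is a team problem in the sense of Radner \cite{Radner}, with an exponential criterion as in Krainak, Speyer and Marcus \cite{KSM}. For a single investor, Delbaen et al.\ \cite{Six} developed the duality of exponential hedging, and Kabanov and Stricker \cite{KS} identified the dual measures under delayed information. The closest work is that of Bank and Dolinsky \cite{BD}. They considered one Bachelier stock observed with a delay, and a risk aversion inversely proportional to that delay. The indifference price of a vanilla option then converges to a volatility control problem with quadratic penalty. A path-space reading of this limit appears in \cite[Section 6.4]{Bass}. Dolinsky and Zuk \cite{DZuk} and Dolinsky \cite{D23} solved Gaussian utility problems with a fixed delay, and Dolinsky \cite{D26} studied the exponential error of the delayed delta hedge. In these delay models there is a single trading filtration.

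We take the scaling and the dual approach from \cite{BD}, but with several filtrations the limit is of a different kind. Every manager sees the stocks that he trades, so the dual measures cannot change any volatility. They can only create correlation between blocks. For two managers with one stock each, the penalty for a correlation $\rho$ turns out to be
\[
\frac{\arcsin^2\rho}{2(\lambda_1+\lambda_2)}.
\]
Thus only the sum of the two delays matters, and even perfect correlation has a finite penalty. We obtain the limit for any number of managers and stocks, and for path-dependent claims. To our knowledge, neither the question nor the formula has appeared before.

Two arguments give the result. First, we increase a manager's delay continuously from zero to its true value. His innovation process remains a Brownian motion throughout, so it traces a curve on a sphere in $L^2$, and we show that relative entropy bounds the energy of this curve. An estimate in the manner of \cite[Lemma 2.5]{BD} sees only the chord between the endpoints and is not sharp here. Second, we turn every such curve into a Gaussian coupling with the same cost, using the scattering system of Zakharov and Shabat \cite{ZS}.

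The rest of Section 1 states the problem. Section 2 proves the limit theorem. Section 3 solves an example with explicit portfolios.

\subsection{Basic notation}

Fix $T>0$, $N\ge2$ and $n=n_1+\dots+n_N$. Let $\Omega$ be the space of continuous paths $[0,T]\to\R^n$ starting at $0$. Its coordinate process is $X=(X^1,\dots,X^N)$, with $X^k$ in $\R^{n_k}$. The filtrations generated by $X$ and $X^k$ are $\F_t$ and $\F^k_t$. Wiener measure is $\PP^0$, with expectation $\E^0$.

We write $\|x\|_t=\sup_{s\le t}|x_s|$ and $\|x\|=\|x\|_T$. The symbol $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm, $A^\tau$ is a transpose and $A^*$ an adjoint. Relative entropy is $H(\cdot|\cdot)$, and $\hat f(\omega)=\int e^{i\omega t}f(t)dt$.

Let $\mathcal C$ be the set of laws on $\Omega$ under which every block $X^k$ has Wiener law. It is weakly compact, and $\sup_{Q\in\mathcal C}\E_Qe^{c\|X\|}<\infty$ for every $c$. Hence $Q\mapsto\E_Qf$ is bounded and continuous on $\mathcal C$ whenever $f$ is continuous and of exponential growth.

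\subsection{Problem formulation}

As in \cite[Section 3]{XZZ}, the interest rate $r$ is bounded and deterministic, and the stocks of block $k$ follow
\[
dS^k_i=S^k_i\Big(\mu^k_i\,dt+\sum_{j=1}^{n_k}\Sigma^k_{ij}\,dW^k_j\Big).
\]
The Brownian motions $W^k$ are independent. The matrices $\Sigma^k$ are deterministic and bounded, with bounded inverses. Put
\[
X^k_t=W^k_t+\int_0^t(\Sigma^k)^{-1}(\mu^k-r\mathbf 1)\,ds.
\]
This process generates the same filtration as $S^k$. Let $\PP$ be the law of $X$, with expectation $\E$. If $\pi^k$ denotes the discounted amounts held by manager $k$ and $z^k=(\pi^k)^\tau\Sigma^k$, then the discounted gain of the company is
\[
G(z)=\sum_{k=1}^N\int_0^Tz^k_t\,dX^k_t .
\]

\textbf{Hypothesis (H1).} Under $\PP$, $X-\int_0^\cdot\eta(t,X)dt$ is a Brownian motion, where $\eta$ is progressively measurable and $|\eta(t,x)|\le K(1+\|x\|_t)$.

\textbf{Hypothesis (H2).} The discounted claim is $\xi=\Phi(X)$, where $\Phi$ is continuous on $\Omega$ and $|\Phi(x)|\le Ke^{K\|x\|}$.

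Here $\eta$ is the filtered drift, so (H1) holds for bounded $\mu$. If the $\Sigma^k$ are constant, it also holds for the Ornstein--Uhlenbeck drifts of \cite{XZZ}, by the Kalman filter. In that case (H2) covers every continuous functional of the price paths with polynomial growth. Under (H1), $\PP\sim\PP^0$ by Bene\v s' criterion, and $\|X\|$ has all exponential moments under $\PP$ by Gronwall's lemma.

Given delays $\delta=(\delta_1,\dots,\delta_N)\in[0,\infty)^N$, the information of manager $k$ is
\[
\G^k_t=\F^k_t\vee\F_{(t-\delta_k)^+}.
\]
We call $z$ \emph{admissible} if every $z^k$ is $\G^k$-predictable and $|z^k_t|\le Ce^{C\|X\|_t}$ for some constant $C$. The block that the company itself trades in \cite{XZZ} can be assigned to a manager with zero delay.

\textbf{Problem (OH)} (observable hedging). For $\alpha>0$, find
\begin{equation}\label{y}
y(\alpha,\delta)=\inf_{z\text{ admissible}}\frac1\alpha\log\E\exp\big(\alpha(\xi-G(z))\big).
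\end{equation}
This is the infimum of the capitals $y_0$ for which some admissible $z$ gives $\E e^{-\alpha(y_0+G(z)-\xi)}\le1$. It is nondecreasing in $\alpha$ and in every $\delta_k$. By comparison, the BSDE has initial value $\E^0\xi$.

\begin{remark}
An injection by manager $k$ as in \cite{XZZ} is a functional of his own stocks. If he can replicate it admissibly, it only shifts \eqref{y} by its risk-neutral price. We therefore leave injections out.
\end{remark}

\section{The start-up capital for short delays}
Hypotheses (H1) and (H2) are in force throughout this section.

\subsection{The dual problem}

We use two standard facts \cite{Follmer,Leonard,Lehec}. First, if $Q\ll\PP^0$, there is a predictable $\beta$ such that $X-\int\beta\,dt$ is a $Q$-Brownian motion, and
\begin{equation}\label{energy}
2H(Q|\PP^0)=\E_Q\int_0^T|\beta|^2dt,\qquad 2H(Q|\PP)=\E_Q\int_0^T|\beta-\eta|^2dt
\end{equation}
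in $[0,\infty]$. Second, on any filtered space, a Brownian motion plus an adapted drift $\beta$ has a law whose entropy relative to Wiener measure is at most $\frac12\E\int|\beta|^2dt$.

By \eqref{energy} and (H1), there is a constant $K'$ such that, for all $Q\in\mathcal C$,
\begin{equation}\label{drift}
\sqrt{H(Q|\PP^0)}-K'\le\sqrt{H(Q|\PP)}\le\sqrt{H(Q|\PP^0)}+K'.
\end{equation}
Let $\mathcal Q_\delta$ be the set of $Q$ with $H(Q|\PP^0)<\infty$ under which every $X^k$ is a $\G^k$-Brownian motion. Note that $\PP^0\in\mathcal Q_\delta\subset\mathcal C$.

\begin{lem}\label{dual}
$\displaystyle y(\alpha,\delta)=\max_{Q\in\mathcal Q_\delta}\big\{\E_Q\xi-\alpha^{-1}H(Q|\PP)\big\}$.
\end{lem}

\begin{proof}
Let $Q\in\mathcal Q_\delta$ and let $z$ be admissible. The $k$-th term of $G(z)$ is a square-integrable It\^o integral in the filtration $\G^k$, so $\E_QG(z)=0$. The entropy inequality $\log\E e^f\ge\E_Qf-H(Q|\PP)$ gives ``$\ge$''. In particular, $y:=y(\alpha,\delta)>-\infty$.

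For the converse, note that $\xi\le\sum_k\Xi_k$ with $\Xi_k=Ke^{KN\|X^k\|}$. The Clark--Ocone integrand $\bar z^k$ of $\Xi_k$ satisfies
\[
|\bar z^k_t|\le KN\,\E^0[\Xi_k|\F^k_t]\le Ce^{C\|X\|_t}.
\]
So $\bar z$ is admissible and $\xi'=\xi-G(\bar z)$ is bounded above.

Let $L$ be the span of finitely many gains $1_A(X^k_{i,t}-X^k_{i,s})$, with $s<t$ and $A\in\G^k_s$. A nonzero $G\in L$ has $\PP^0$-mean zero, so it is negative with positive probability. Hence the smooth convex function $G\mapsto\E e^{\alpha(\xi'-G)}$ is coercive on $L$ and has a minimizer $G_L$. Let $Q_L$ have $\PP$-density proportional to $e^{\alpha(\xi'-G_L)}$. The first-order condition says that $\E_{Q_L}$ vanishes on $L$. Therefore
\[
\E_{Q_L}\xi'-\alpha^{-1}H(Q_L|\PP)=\alpha^{-1}\log\E e^{\alpha(\xi'-G_L)}\ge y.
\]

The set $\mathcal K=\{Q:\E_Q\xi'-\alpha^{-1}H(Q|\PP)\ge y\}$ is convex, closed in $L^1(\PP)$ and of bounded entropy. It is thus weakly compact. Each of the above gains $G$ has all exponential moments, so $Q\mapsto\E_QG$ is weakly continuous on $\mathcal K$. By the finite intersection property, some $Q\in\mathcal K$ gives mean zero to all these gains.

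Under this $Q$, each $X^k$ is a $\G^k$-martingale. Its quadratic variation is $tI$, because $Q\ll\PP^0$. L\'evy's theorem and \eqref{drift} give $Q\in\mathcal Q_\delta$, and then $\E_Q\xi'=\E_Q\xi$.
\end{proof}

\begin{remark}
If all $\delta_k\ge T$, as in \cite{XZZ}, then $\mathcal Q_\delta$ consists of all couplings of the Wiener measures that have finite entropy. Problem (OH) is then an entropic optimal transport problem.
\end{remark}

\subsection{The penalty function}

A \emph{$d$-frame} in a real separable Hilbert space $\HH$ is a linear map $V:\HH\to\R^d$ with $VV^*=I$, that is, a column of $d$ orthonormal vectors. An absolutely continuous path of frames is \emph{horizontal} if $\dot V\in L^2$ and $\dot VV^*=0$ a.e. Such paths are those of the isoholonomic problem \cite{Montgomery}.

Let $\mathcal R$ be the set of positive semidefinite $n\times n$ matrices with diagonal blocks $R_{kk}=I_{n_k}$. Fix $\lambda\in[0,\infty)^N$ with at most one zero entry. For $R\in\mathcal R$, define
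\begin{equation}\label{g}
g(R)=g_\lambda(R)=\inf\ \frac12\sum_{k=1}^N\int_0^{\lambda_k}|\dot V_k(u)|^2du .
\end{equation}
The infimum is over horizontal paths $V_k$ of $n_k$-frames in a common Hilbert space such that
\[
V_j(0)V_k(0)^*=0,\qquad V_j(\lambda_j)V_k(\lambda_k)^*=R_{jk}\qquad(j\ne k).
\]

\begin{lem}\label{crit}
Let $V(u)$, $0\le u\le\ell$, be frames. Suppose that for a nondecreasing function $m$ and all $u<v$,
\begin{equation}\label{two}
\max\big\{|V(v)-V(u)|^2,\ |V(v)V(u)^*-I|\big\}\le(v-u)\big(m(v)-m(u)\big).
\end{equation}
Then $V$ is horizontal and $\int_0^\ell|\dot V|^2\le m(\ell)-m(0)$. Conversely, a horizontal path satisfies \eqref{two} with $m(u)=\int_0^u|\dot V|^2$.
\end{lem}

\begin{proof}
The first bound and the Cauchy--Schwarz inequality give absolute continuity, and $|\dot V|^2\le m'$ a.e. Dividing the second bound by $v-u$ gives $\dot VV^*=0$ a.e. For the converse, use Cauchy--Schwarz and the identity
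\[
V(v)V(u)^*-I=\int_u^v\dot V(w)\big(V(u)-V(w)\big)^*dw.\qedhere
\]
\end{proof}

\begin{lem}\label{gprop}
The function $g$ is convex and lower semicontinuous. Moreover, $g(I)=0$ and $0\le g\le\sum_{k:\lambda_k>0}n_k\pi^2/(8\lambda_k)$.
\end{lem}

\begin{proof}
Constant paths give $g(I)=0$. The direct sums $\sqrt p\,V_k\oplus\sqrt{1-p}\,V_k'$ give convexity.

For the bound, choose frames $U_k$ with Gram matrix $R$. Choose mutually orthogonal frames $E_k$ that are orthogonal to all the $U_j$. Take $V_k=U_k$ if $\lambda_k=0$, and otherwise
\[
V_k(u)=\cos(\pi u/2\lambda_k)E_k+\sin(\pi u/2\lambda_k)U_k.
\]

Finally, let $R^p\to R$, with nearly optimal paths $V^p_k$ and $m^p_k(u)=\int_0^u|\dot V_k^p|^2$. Pass to a subsequence along which $g(R^p)$ tends to its lower limit. By the theorems of Helly and Arzel\`a--Ascoli, we may assume that the $m^p_k$ and the kernels $V^p_j(u)V^p_k(v)^*$ converge pointwise. The limit kernel is continuous and positive semidefinite, so it is the Gram kernel of paths $V_k$ in a separable Hilbert space. The endpoint conditions and \eqref{two} involve only Gram kernels, so they pass to the limit. Lemma \ref{crit} gives $g(R)\le\liminf g(R^p)$.
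\end{proof}

\begin{lem}\label{formula}
(i) If $N=2$ and $s_i$ are the singular values of $R_{12}$, then
\begin{equation}\label{arcsine}
g(R)=\frac1{2(\lambda_1+\lambda_2)}\sum_i\arcsin^2s_i .
\end{equation}
(ii) If all $n_k=1$ and all $\lambda_k>0$, then
\[
g(R)=\min\Big\{\sum_{k=1}^N\frac{\arccos^2\sigma_{kk}}{2\lambda_k}:\ \sigma\in\R^{N\times N},\ \sigma\sigma^\tau\le R\Big\}.
\]
\end{lem}

\begin{proof}
(i) This is a form of the principal-angle formula for Grassmannians \cite{Wong}; we give a direct proof. Rotating each frame by a constant orthogonal matrix, we may assume that $R_{12}$ is diagonal with entries $s_i$. Turn the $i$-th vectors of the two frames towards each other in their own plane, each with angular speed $\arcsin s_i/(\lambda_1+\lambda_2)$. This gives ``$\le$''.

For ``$\ge$'', fix $0<c<1$ and put $\Psi(\rho)=\sum_i\arcsin^2(cs_i(\rho))$. This is the trace of an analytic function of $\rho\rho^\tau$, so it is smooth near the set of contractions. Let $V$ be horizontal and $U$ a fixed frame. Write $\rho=VU^*=\sum_is_ie_if_i^\tau$ for a singular value decomposition at a given $u$. Then
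\[
\frac d{du}\Psi(\rho)=\sum_i\frac{2c\arcsin(cs_i)}{\sqrt{1-c^2s_i^2}}\;e_i^\tau\dot VU^*f_i .
\]
The projection of the unit vector $U^*f_i$ on the range of $V^*$ has length $s_i$, and $\dot V$ annihilates that range. Hence
\[
|e_i^\tau\dot VU^*f_i|\le|e_i^\tau\dot V|\sqrt{1-s_i^2},\qquad\text{and so}\qquad\Big|\frac d{du}\Psi\Big|\le2\sqrt\Psi\,|\dot V|.
\]
Move $V_1$ first and then $V_2$, and let $c\uparrow1$. We obtain
\[
\Big(\sum_i\arcsin^2s_i\Big)^{1/2}\le\int_0^{\lambda_1}|\dot V_1|+\int_0^{\lambda_2}|\dot V_2|.
\]
The Cauchy--Schwarz inequality completes the proof.

(ii) Every path of unit vectors with $\dot V\in L^2$ is horizontal. Given paths as in \eqref{g}, put $\sigma_{jk}=V_j(\lambda_j)V_k(0)^*$. Bessel's inequality gives $\sigma\sigma^\tau\le R$, and $V_k$ has length at least $\arccos\sigma_{kk}$. Conversely, the rows of $(\sigma,(R-\sigma\sigma^\tau)^{1/2})$ are unit vectors in $\R^{2N}$ with Gram matrix $R$. Join the $k$-th coordinate vector to the $k$-th row along a great circle.
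\end{proof}

\subsection{An entropy inequality}

\begin{lem}\label{key}
Let $\delta=\lambda/\alpha$, $\bar\delta=\max_k\delta_k$ and $\bar\delta\le s<t\le T$. Let $Q\in\mathcal Q_\delta$ have drift $\beta$. Let $\psi\ge0$ be bounded and $\F_{s-\bar\delta}$-measurable, with $\E_Q\psi=1$. Then the matrix
\[
R=\frac1{t-s}\E_Q\big[\psi\,(X_t-X_s)(X_t-X_s)^\tau\big]
\]
belongs to $\mathcal R$, and
\[
(t-s)\,g(R)\le\frac1{2\alpha}\E_Q\Big[\psi\int_s^t|\beta_r|^2dr\Big].
\]
\end{lem}

\begin{proof}
Fix $k$. For $0\le u\le\delta_k$, let $\G^{(u)}$ be the usual augmentation of the filtration $\F^k_r\vee\F_{(r-u)^+}$. Let $\beta^u$ be the optional projection of the block $\beta^k$ on $\G^{(u)}$. By the innovation theorem,
\[
B^u=X^k-\int_0^\cdot\beta^u_r\,dr
\]
is a $\G^{(u)}$-Brownian motion. At $u=0$ it is the $k$-th block of the $n$-dimensional Brownian motion $X-\int\beta\,dr$. At $u=\delta_k$ it is $X^k$, since $X^k$ is already a martingale in that filtration.

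The weight $\psi$ is $\G^{(u)}_s$-measurable for all these $u$. So conditional expectations given $\G^{(u)}_r$, $r\ge s$, are unchanged when $Q$ is replaced by $\tilde Q=\psi Q$. We work in $\HH=L^2(\tilde Q)$, with norm $\|\cdot\|_2$ and expectation $\tilde\E$. Define
\[
V_k(u)=\frac{B^u_t-B^u_s}{\sqrt{t-s}},\qquad m(u)=-\frac1{t-s}\int_s^t\|\beta^u_r\|_2^2\,dr.
\]
Each $V_k(u)$ is a frame. The initial frames of different managers are orthogonal, and the final frames have Gram matrix $R$. In particular, $R\in\mathcal R$.

We verify \eqref{two}. Let $v=u+h\le\delta_k$ with $h>0$, and put $d_r=\beta^u_r-\beta^v_r$. Then $B^v-B^u=\int d_r\,dr$. For $r\ge s$ we have
\begin{equation}\label{sandwich}
\G^{(u)}_{r-h}\subset\G^{(v)}_r\subset\G^{(u)}_r .
\end{equation}
For a.e.\ $r\in[s,t]$, the variable $d_r$ is $\G^{(u)}_r$-measurable and $\tilde\E[d_r|\G^{(v)}_r]=0$. By Pythagoras' theorem,
\[
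D:=\int_s^t\|d_r\|_2^2\,dr=(t-s)\big(m(v)-m(u)\big).
\]

\emph{First bound.} For $\zeta\in L^2(\tilde Q;\R^{n_k})$, put $\zeta_r=\tilde\E[\zeta|\G^{(u)}_r]$. By \eqref{sandwich}, $\langle\zeta,d_r\rangle=\langle\zeta_r-\zeta_{r-h},d_r\rangle$. Hence
\[
\Big\langle\zeta,\int_s^td_r\,dr\Big\rangle^2\le D\int_s^t\big(\|\zeta_r\|_2^2-\|\zeta_{r-h}\|_2^2\big)dr\le Dh\|\zeta\|_2^2 .
\]
This says that $(t-s)|V_k(v)-V_k(u)|^2\le hD$.

\emph{Second bound.} We have
\[
(t-s)\big(I-V_k(u)V_k(v)^*\big)=\int_s^t\tilde\E\big[d_r(B^v_t-B^v_s)^\tau\big]dr.
\]
Decompose
\[
B^v_t-B^v_s=(B^v_r-B^v_s)+(B^u_t-B^u_r)+\int_r^td_{r'}\,dr'.
\]
The first term is $\G^{(v)}_r$-measurable, and the second is a future increment of a $\G^{(u)}$-Brownian motion. Both are orthogonal to $d_r$. By \eqref{sandwich}, so is $d_{r'}$ when $r'\ge r+h$. Therefore
\[
(t-s)\,|I-V_k(u)V_k(v)^*|\le\iint_{s<r<r'<(r+h)\wedge t}\|d_r\|_2\|d_{r'}\|_2\,dr\,dr'\le hD.
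\]

By Lemma \ref{crit}, $V_k$ is horizontal and
\[
(t-s)\int_0^{\delta_k}|\dot V_k|^2du\le\tilde\E\int_s^t|\beta^k_r|^2dr.
\]
Reparametrizing $V_k$ on $[0,\lambda_k]$ divides its energy by $\alpha$. Now sum over $k$.
\end{proof}

\subsection{Couplings that attain the inequality}

The next lemma turns a horizontal path into a filter that has finite memory and preserves white noise. The construction is the operator-valued $SU(2)$ nonlinear Fourier transform, and the energy identity is one of its trace formulas; see \cite{ZS,AMT}. We prove what we need.

\begin{lem}\label{filter}
Let $V$ be a horizontal path of $d$-frames on $[0,\ell]$. There is a function $a$, supported in $[0,\ell]$ and with values in the maps $\HH\to\R^d$, such that $F=V(0)+\hat a$ satisfies
\[
F(\omega)F(\omega)^*=I\quad(\omega\in\R),\qquad F(0)=V(\ell),\qquad\int_0^\ell|a|^2=\int_0^\ell|\dot V|^2 .
\]
\end{lem}

\begin{proof}
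Write $\HH=\R^d\oplus\HH_0$ so that $V(0)=(I,0)$. Let $O(u)$ be the orthogonal operators solving
\[
\dot O=O(V^*\dot V-\dot V^*V),\qquad O(0)=I.
\]
By horizontality, $V$ solves the same linear equation. So $V$ is the first block row of $O$. It follows that $\dot VO^*=(0,q)$, where $q:\HH_0\to\R^d$ and $|q|=|\dot V|$.

On the complexification of $\HH$, solve
\[
\partial_uU=\begin{pmatrix}0&q(u)\\-q(u)^*&i\omega\end{pmatrix}U,\qquad U(0,\omega)=I.
\]
For real $\omega$ the solution is unitary, and for $\omega=0$ it is $O$. Let $F(\omega)$ be the first block row of $U(\ell,\omega)$. The first two claims follow.

Iterating the equation gives
\[
F(\omega)=V(0)+\sum_{p\ge1}(-1)^{\lfloor p/2\rfloor}\int_{0<u_1<\dots<u_p<\ell}q(u_p)q(u_{p-1})^*q(u_{p-2})\cdots\,e^{i\omega v_p}\,du .
\]
Here $v_0=0$ and $v_p=u_p-u_{p-1}+\dots\pm u_1\in[0,\ell]$. The odd terms act on $\HH_0$ and the even terms on $\R^d$.

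Taking $v_p$ as a variable in place of $u_p$, we write the $p$-th term as $\hat a_p$. Extend $q$ by zero. Then
\[
a_1=q,\qquad a_2(v)=-\int q(w+v)q(w)^*dw\quad(v>0).
\]
For $p\ge3$, the Cauchy--Schwarz inequality in $u_{p-1}$ gives
\[
|a_p(v)|\le\|q\|_{L^2}^2\int_{\{u_1<\dots<u_{p-2},\ v_{p-2}<v\}}\prod_{i\le p-2}|q(u_i)|\,du\le\frac{\|q\|_{L^2}^2\|q\|_{L^1}^{p-2}}{(p-2)!}.
\]
Thus $a=\sum_pa_p$ is in $L^2$. The middle expression tends to $0$ as $v\downarrow0$, because $v_{p-2}>0$. By dominated convergence,
\[
a(v)V(0)^*=\sum_{p\text{ even}}a_p(v)\longrightarrow-\int qq^*\qquad(v\downarrow0).
\]
On the other hand, Fourier inversion of $FF^*=I$ gives
\[
a(v)V(0)^*+\int a(w+v)a(w)^*dw=0\qquad\text{for a.e. }v>0.
\]
Letting $v\downarrow0$, we get $\int aa^*=\int qq^*$. Take traces.
\end{proof}

\begin{lem}\label{block}
Let $R\in\mathcal R$, $h>0$ and $\varepsilon>0$. There are a Brownian motion $\bar X$ with covariance matrix $R$ and Gaussian processes $\tilde X^\alpha$ on $[0,h]$ with the following properties.
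\begin{itemize}
\item[(a)] The law of $\tilde X^\alpha$ belongs to $\mathcal Q_{\lambda/\alpha}$, for the horizon $h$.
\item[(b)] Its entropy relative to Wiener measure is at most $\alpha h(g(R)+\varepsilon)$.
\item[(c)] $\|\tilde X^\alpha-\bar X\|_h\to0$ in probability as $\alpha\to\infty$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $\varepsilon$-optimal paths $V_k$ in \eqref{g}, and take $a_k,F_k$ from Lemma \ref{filter}. Let $\mathcal W$ be a two-sided cylindrical Brownian motion on $\HH$. With $\delta_k=\lambda_k/\alpha$, put
\[
\beta^k_t=\int_{t-\delta_k}^t\alpha\,a_k(\alpha(t-v))\,d\mathcal W_v,\qquad
\tilde X^{\alpha,k}_t=V_k(0)\mathcal W_t+\int_0^t\beta^k_r\,dr,
\]
and $\bar X^k_t=V_k(\lambda_k)\mathcal W_t$.

The process $(V_k(0)\mathcal W)_k$ is a standard $n$-dimensional Brownian motion, and $\E|\beta^k_t|^2=\alpha\int|\dot V_k|^2$. This gives (b).

The derivative of $\tilde X^{\alpha,k}$ is white noise passed through the filter $F_k(\omega/\alpha)$. Since $F_kF_k^*=I$, Plancherel's theorem shows that $\tilde X^{\alpha,k}$ is a Brownian motion. Its increments after $t$ involve only increments of $\mathcal W$ after $t-\delta_k$. They are therefore uncorrelated with the whole of $\tilde X^\alpha$ up to $(t-\delta_k)^+$, as well as with their own past. Joint Gaussianity gives (a).

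Finally, $F_k(\omega/\alpha)\to V_k(\lambda_k)$ boundedly, so $\tilde X^\alpha_t\to\bar X_t$ in $L^2$ for each $t$. All blocks are Brownian motions, so the differences are tight in path space. This gives (c).
\end{proof}

\subsection{The limit theorem}

Let $\mathcal M\subset\mathcal C$ be the set of laws under which $X$ is a martingale with $d\langle X\rangle_t=R_t\,dt$ and $R_t\in\mathcal R$.

\begin{theorem}\label{main}
Suppose that (H1) and (H2) hold, and that $\lambda\in[0,\infty)^N$ has at most one zero entry. Then
\begin{equation}\label{limit}
\lim_{\alpha\to\infty}y(\alpha,\lambda/\alpha)=\mathcal V(\lambda):=\sup_{Q\in\mathcal M}\E_Q\Big[\Phi(X)-\int_0^Tg_\lambda(R_t)\,dt\Big].
\end{equation}
For two managers, $g_\lambda$ is given by \eqref{arcsine}.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $Q_\alpha$ be a maximizer in Lemma \ref{dual}. Comparison with $\PP^0$ gives $H(Q_\alpha|\PP)=O(\alpha)$. By \eqref{drift},
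\[
y(\alpha,\lambda/\alpha)=\E_{Q_\alpha}\xi-\alpha^{-1}H(Q_\alpha|\PP^0)+o(1).
\]
Choose a sequence that realizes the upper limit and along which $Q_\alpha\to Q\in\mathcal C$. Then $\E_{Q_\alpha}\xi\to\E_Q\xi$.

Let $s<t$, and let $\psi$ be a bounded continuous function of the path up to $s$. For large $\alpha$ we have $\E_{Q_\alpha}[\psi(X^k_t-X^k_{s+\delta_k})]=0$. In the limit, $X$ is a $Q$-martingale. Its blocks have Wiener law, so $Q\in\mathcal M$ by the Kunita--Watanabe inequality.

By Lemma \ref{gprop}, $g=\sup_iL_i$ on $\mathcal R$ for a sequence of affine functions $L_i$. Fix $p$ and a partition $0=t_0<\dots<t_J=T$. Consider a process $\psi=(\psi^1,\dots,\psi^p)$ such that
\begin{itemize}
\item $\psi^i\ge0$ and $\sum_i\psi^i\le1$;
\item $\psi=0$ on $[0,t_1]$;
\item on $(t_j,t_{j+1}]$, $j\ge1$, it equals a continuous function $\psi_j$ of the path up to $t_{j-1}$.
\end{itemize}
Write $h_j=t_{j+1}-t_j$ and $\Delta_j=X_{t_{j+1}}-X_{t_j}$. For large $\alpha$, Lemma \ref{key} applies on $[t_j,t_{j+1}]$ to each weight $\psi^i_j$ of positive mean, after normalization. Summing and using \eqref{energy}, we get
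\[
\alpha^{-1}H(Q_\alpha|\PP^0)\ge\sum_{i,j}\E_{Q_\alpha}\big[\psi^i_j\,h_jL_i(\Delta_j\Delta_j^\tau/h_j)\big]\longrightarrow\E_Q\int_0^T\sum_{i\le p}\psi^i_tL_i(R_t)\,dt .
\]
As the partition varies, such $\psi$ are dense in $L^1(dt\otimes Q)$ among predictable processes with values in the same simplex. The right side can therefore be replaced by $\E_Q\int\max_{i\le p}L_i(R_t)^+dt$. Letting $p\to\infty$, we obtain
\[
\liminf\alpha^{-1}H(Q_\alpha|\PP^0)\ge\E_Q\int_0^Tg(R_t)\,dt.
\]
Hence $\limsup y(\alpha,\lambda/\alpha)\le\mathcal V(\lambda)$.

\emph{Lower bound.} Fix $Q\in\mathcal M$ and $\varepsilon>0$. On an extension of the space, write $X=\int R^{1/2}dW$. For small $\kappa>0$, the process $(1-\kappa)R+\kappa I$ takes values in a compact convex subset of the relative interior of $\mathcal R$. The convex function $g$ is continuous there, and $g((1-\kappa)R+\kappa I)\le g(R)$.

Approximate this process within that subset by an adapted step process $R'$ with finitely many values, equal to $R'_j$ on $(t_j,t_{j+1}]$. For $\kappa$ small and a good enough approximation, $X'=\int R'^{1/2}dW$ satisfies
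\begin{equation}\label{step}
\E\Big[\Phi(X')-\int_0^Tg(R'_t)dt\Big]\ge\E_Q\Big[\Phi(X)-\int_0^Tg(R_t)dt\Big]-\varepsilon .
\end{equation}
Here and below, $\E$ refers to the extended space. We used that the law of $X'$ lies in $\mathcal C$.

Add independent uniform variables $U_j$. Let $\mathcal H_j$ be generated by the past of the extended space at $t_j$ and by $U_0,\dots,U_{j-1}$. Given $\mathcal H_j$, the piece $X'_{t_j+\cdot}-X'_{t_j}$ is a Brownian motion with covariance $R'_j$. Regard it as the process $\bar X$ of Lemma \ref{block} for $R=R'_j$ and $h=t_{j+1}-t_j$. Use $U_j$ to sample $\tilde X^\alpha$ from its conditional law given $\bar X$. Concatenate the samples into a process $X^\alpha$, with law $Q^\alpha$. Then $X^\alpha$ up to $t_j$ is $\mathcal H_j$-measurable, and given $\mathcal H_j$ its next piece has the law of Lemma \ref{block}.

For $t\in[t_j,t_{j+1}]$, the information of manager $k$ about $X^\alpha$ is contained in the $\sigma$-field generated by $\mathcal H_j$ and his information about the current piece. By (a), each block of $X^\alpha$ is thus a Brownian motion in its manager's filtration. By (b), the chain rule and the convexity of entropy,
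\[
H(Q^\alpha|\PP^0)\le\alpha\,\E\int_0^T\big(g(R'_t)+\varepsilon\big)dt.
\]
In particular, $Q^\alpha\in\mathcal Q_{\lambda/\alpha}$. By (c), $X^\alpha\to X'$ uniformly in probability, so $\E_{Q^\alpha}\xi\to\E\Phi(X')$.

Lemma \ref{dual} and \eqref{drift} show that $\liminf y(\alpha,\lambda/\alpha)$ is at least the left side of \eqref{step} minus $\varepsilon T$. Since $Q$ and $\varepsilon$ were arbitrary, the proof is complete.
\end{proof}

The theorem also determines the two extreme regimes. Write $\overline{\mathcal V}=\sup_{Q\in\mathcal M}\E_Q\xi$ for the price under the worst correlation.

\begin{cor}\label{regimes}
Suppose that (H1) and (H2) hold.
\begin{itemize}
\item[(i)] If $\alpha\to\infty$ and $\alpha\max_k\delta_k\to0$, then $y(\alpha,\delta)$ tends to the BSDE value $\E^0\xi$.
\item[(ii)] If $\max_k\delta_k\to0$ and $\alpha\min_k\delta_k\to\infty$, then $y(\alpha,\delta)\to\overline{\mathcal V}$.
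\item[(iii)] If all $\delta_k>0$ and $y_0+G(z)\ge\xi$ a.s.\ for an admissible $z$, then $y_0\ge\overline{\mathcal V}$.
\end{itemize}
\end{cor}

\begin{proof}
(i) Taking $Q=\PP^0$ in Lemma \ref{dual} gives $\liminf y\ge\E^0\xi$. Monotonicity and Theorem \ref{main} give $\limsup y\le\mathcal V(\varepsilon\mathbf 1)$ for every $\varepsilon>0$. Paths as in \eqref{g} satisfy $|R_{jk}|\le\int|\dot V_j|+\int|\dot V_k|$ for $j\ne k$. Hence $|R-I|^2\le C\varepsilon g_{\varepsilon\mathbf 1}(R)$. Nearly optimal laws for $\mathcal V(\varepsilon\mathbf 1)$ therefore have $\E_Q\int|R_t-I|^2dt=O(\varepsilon)$, and they converge to $\PP^0$ as $\varepsilon\to0$.

(ii) For every $L>0$, monotonicity, Theorem \ref{main} and Lemma \ref{gprop} give
\[
\liminf y\ge\mathcal V(L\mathbf 1)\ge\overline{\mathcal V}-Tn\pi^2/(8L).
\]
On the other hand, $y\le\E_Q\xi$ for a dual maximizer $Q$. The limit points of these maximizers lie in $\mathcal M$, as in the proof of the upper bound.

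(iii) For large $\alpha$ we have $y_0\ge y(\alpha,\delta)\ge y(\alpha,L\mathbf 1/\alpha)$. Let $\alpha\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{remark}
Apply Lemma \ref{dual} to the zero claim. Its capital lies in $[-H(\PP^0|\PP)/\alpha,0]$, so the utility indifference price of $\xi$ has the same limit \eqref{limit}. The independence of the blocks under $\PP^0$ is used in \eqref{energy}, where the energy splits over the managers. We make no claim for correlated blocks.
\end{remark}

\section{An example in finance}

Consider two managers with one stock each and a common delay $\delta>0$. Take $\PP=\PP^0$ and
\[
\xi=cX^1_TX^2_T,\qquad c>0.
\]
The BSDE starts from zero capital and prescribes $z^1=cX^2$ and $z^2=cX^1$. Neither is observable. By Corollary \ref{regimes}(iii), an almost sure cover needs capital at least $cT$, however short the delay. This amount also suffices, since $\xi\le\frac c2((X^1_T)^2+(X^2_T)^2)$.

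For $Q\in\mathcal M$ we have $\E_Q\xi=c\,\E_Q\int_0^T(R_t)_{12}\,dt$. With $\lambda_1=\lambda_2=\alpha\delta$, formulas \eqref{limit} and \eqref{arcsine} give
\begin{equation}\label{value}
\mathcal V=T\Big(c\sin\theta-\frac{\theta^2}{4\alpha\delta}\Big),
\end{equation}
where $\theta\in(0,\pi/2)$ is the unique solution of
\[
\theta=2\alpha\delta c\cos\theta .
\]

To construct portfolios, put $w=\sqrt{\theta^2+\delta^2\omega^2}$ and
\[
\rho(\omega)=\theta\,\frac{\sin w}w,\qquad A(\omega)=e^{i\delta\omega}\Big(\cos w-i\delta\omega\frac{\sin w}w\Big).
\]
Both functions are entire. On the real line, $|\rho|\le\rho(0)=\sin\theta<1$ and $|A|^2=1-\rho^2$. Define real even kernels $\kappa,\kappa_0$ by
\[
\hat\kappa=\frac\rho{1-\rho^2},\qquad\hat\kappa_0=\frac{\rho^2}{1-\rho^2}.
\]

\begin{lem}\label{kernels}
The kernels $\kappa$ and $\kappa_0$ have bounded variation, and $\kappa=\alpha c$ on $(-\delta,\delta)$. Moreover,
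\[
\frac1{2\pi}\int\hat\kappa_0\,d\omega=\alpha c\sin\theta,\qquad\frac1{2\pi}\int\log|A|\,d\omega=-\frac{\theta^2}{4\delta}.
\]
\end{lem}

\begin{proof}
For large $|\omega|$, choose the branch $w=\delta\omega+\theta^2/(2\delta\omega)+O(|\omega|^{-3})$. Writing $\cos w$ and $\sin w$ as exponentials gives
\begin{equation}\label{asym}
A(\omega)=1-\frac{i\theta^2}{2\delta\omega}+O(|\omega|^{-2}),
\end{equation}
uniformly for $\operatorname{Im}\omega\ge-1$ and $0\le\theta\le\pi/2$. As $\theta$ decreases to $0$, $A$ is deformed into the constant $1$ without acquiring real zeros. By the argument principle, it has no zeros in the closed upper half-plane. Integrating $\log A$ around a large upper semicircle and using \eqref{asym} gives the last identity.

By \eqref{asym} and Cauchy's estimates, $1/A-1$ and its derivative are in $L^2(\R)$. The same holds for $\hat\kappa$, so $\kappa\in L^1\cap L^2$. By the Paley--Wiener theorem, $e^{i\delta\omega}/A=\hat\nu$ for a finite real signed measure $\nu$ on $[\delta,\infty)$. Its total mass is $1/A(0)=1/\cos\theta$. The definitions give
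\[
\hat\nu-\overline{\hat\nu}=\frac{2i\delta\omega}\theta\,\hat\kappa,\qquad\text{that is,}\qquad\kappa'=-\frac\theta{2\delta}(\nu-\check\nu),
\]
where $\check\nu$ is the reflection of $\nu$. So $\kappa$ has bounded variation, vanishes at infinity, and equals $\theta/(2\delta\cos\theta)=\alpha c$ on $(-\delta,\delta)$.

The function $\rho$ has exponential type $\delta$ and lies in $L^2(\R)$. Hence $\rho=\hat\gamma$ with $\gamma\in L^2$ supported in $[-\delta,\delta]$. Then $\kappa_0=\gamma*\kappa$ has bounded variation, and
\[
\frac1{2\pi}\int\hat\kappa_0\,d\omega=\int\gamma\kappa\,dt=\alpha c\,\rho(0).\qedhere
\]
\end{proof}

\begin{theorem}\label{explicit}
In the setting of this section, define, for $\{j,k\}=\{1,2\}$,
\[
z^k_t=\int_0^{(t-\delta)^+}\Big(c-\frac{\kappa(t-s)}\alpha\Big)dX^j_s+\frac1\alpha\int_0^t\kappa_0(t-s)\,dX^k_s .
\]
These portfolios are admissible. For all $\alpha,\delta,T>0$ they satisfy
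\[
\frac1\alpha\log\E e^{\alpha(\xi-G(z))}\le T\Big(c\sin\theta-\frac{\theta^2}{4\alpha\delta}\Big).
\]
If $\alpha\to\infty$ with $\alpha\delta$ fixed, the left side exceeds $y(\alpha,(\delta,\delta))$ by $o(1)$.
\end{theorem}

\begin{proof}
Admissibility follows by integration by parts, since the kernels have bounded variation. By Lemma \ref{kernels}, the first integral in $z^k_t$ may be extended to $[0,t]$. As $\xi=c\int X^2dX^1+c\int X^1dX^2$, we get
\[
\alpha(\xi-G(z))=-\int_0^T\Big(\int_0^t\mathsf K(t-s)\,dX_s\Big)^\tau dX_t,\qquad\mathsf K=\begin{pmatrix}\kappa_0&-\kappa\\-\kappa&\kappa_0\end{pmatrix}.
\]
Convolution by $\mathsf K$ is a bounded self-adjoint operator on $L^2(\R;\R^2)$. Its symbol $\hat{\mathsf K}$ has eigenvalues $(1\pm\rho)^{-1}-1\ge-\frac12$. Its compression to $[0,T]$ is Hilbert--Schmidt, with eigenvalues $x_i\ge-\frac12$ and orthonormal eigenfunctions $e_i$.

The double integral above equals $-\frac12\sum_ix_i(\zeta_i^2-1)$, where the $\zeta_i=\int e_i^\tau dX$ are independent standard normal variables. Put $\phi(x)=x-\log(1+x)$, a nonnegative convex function. Jensen's inequality for the spectral measures, as in Berezin's trace inequality \cite{Berezin}, gives
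\begin{align*}
\log\E e^{\alpha(\xi-G(z))}&=\frac12\sum_i\phi(x_i)\le\frac12\sum_i\langle e_i,\phi(\mathsf K)e_i\rangle\le\frac T{4\pi}\int\tr\phi(\hat{\mathsf K})\,d\omega\\
&=\frac T{2\pi}\int\big(\hat\kappa_0+\log|A|\big)d\omega=T\Big(\alpha c\sin\theta-\frac{\theta^2}{4\delta}\Big).
\end{align*}
The last assertion follows from Theorem \ref{main} and \eqref{value}.
\end{proof}

In particular, these portfolios form an $o(1)$-Nash equilibrium of the game in which both managers minimize the company's risk. Each manager holds the delayed BSDE position $cX^j_{(t-\delta)^+}$, corrected by one linear filter of the reports and one of his own stock. The bound in Theorem \ref{explicit} does not use Lemma \ref{key}, so it also gives an independent check of the constant in \eqref{arcsine}.

\end{document}
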